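# Hide the Origin, Pay the Price: A Classification of Consistent Local Contrastive Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Local noise contrastive estimation (NCE) fits an unnormalized model by comparing each data point with negatives sampled around it. It was recently shown that the energy-only softmax is Fisher-consistent when the negatives come from a symmetric Gaussian generation graph. We replace this sufficient condition by a classification that covers non-Gaussian and asymmetric kernels and general smooth energy-only losses. Our criterion is necessary for consistency, and it is also sufficient for convex losses under connected kernels. When it fails, the estimator is inconsistent on an open dense set of data distributions. For a generation graph, the softmax is consistent exactly when the isometries of the effective-resistance metric act transitively on the candidates. The classification also exposes a statistical cost. For a Gaussian mean in dimension $d$ with $J$ negatives, every consistent loss that treats the negatives alike has efficiency at most $2\log(J+1)/d$ under a symmetric local kernel. The optimal order is $\min\{1,J/d\}$, and an asymmetric graph attains it.

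## 1 Introduction

Energy-based models specify a density up to a constant that usually cannot be computed. NCE avoids this constant by training a classifier to separate data from noise (Gutmann & Hyvärinen, 2010). Since a good global noise distribution is hard to find, Conditional NCE (CNCE) perturbs each observation instead (Ceylan & Gutmann, 2018). Energy Discrepancy (ED) uses many perturbations that share a hidden anchor (Schröder et al., 2023).

Anonymous (2027) placed these methods in one framework, in which a graph determines the joint Gaussian law of the negatives. Their main theorem states that if graph automorphisms can move the data vertex to every candidate, then a softmax over the energies is Fisher-consistent. This gives a sufficient condition for one loss. It does not say whether symmetry is needed, or whether another loss could do without it. Weighted graphs, non-Gaussian kernels and asymmetric constructions were left open.

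In this paper, we determine all pairs of a kernel and a smooth energy-only loss for which the data density is always a stationary point of the risk (Theorem 3). For convex losses, this characterizes Fisher consistency. When the loss treats the negatives alike, the answer is simple: the loss may couple $n$ negatives only if the origin stays hidden among $n$ randomly chosen negatives (Corollary 4). For graphs, the relevant symmetry is that of the resistance metric (Theorem 6). Finally, knowing all consistent losses lets us bound their efficiency simultaneously. Hiding the origin in the whole pool can force an exponential increase in the number of negatives (Theorem 8).

## 2 Preliminaries and background

Let $\mathcal P$ be the set of positive probability densities on $\mathbb R^d$, with the $L^1$ distance. Given $X_0\sim p$, negatives $X_1,\dots,X_J$ are drawn from a Markov kernel $Q(\cdot\mid X_0)$. We write $m=J+1$, and $q(\mathbf x)=(q(x_0),q(x_1),\dots)$ for the values of a function on a tuple.

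**Sampling kernels.** Put $M(d\mathbf x)=dx_0\,Q(dx_{1:J}\mid x_0)$. We assume throughout that the candidates are distinct $M$-almost everywhere, and that each one-point marginal of $M$ is at most a constant times Lebesgue measure. The second condition holds for every *local* kernel, meaning $X_j=X_0+Z_j$ with $(Z_1,\dots,Z_J)$ independent of $X_0$. The kernel need not have a density.

We call $Q$ *connected* if a bounded $f$ with $f(x_0)=\dots=f(x_J)$ for $M$-almost every $\mathbf x$ must be constant almost everywhere. Nondegenerate Gaussian kernels are connected.

**Energy-only losses.** For an unnormalized model $q=e^{-U}$, we consider the risk

$$R(p,q)=\int p(x_0)\,\ell(q(\mathbf x))\,M(d\mathbf x).$$

An *energy-only loss* is a $C^\infty$ function $\ell:(0,\infty)^m\to\mathbb R$ such that, for some constant $C$,

$$\ell(ca)=\ell(a)\quad(c>0),\qquad a_0\,|a_k\partial_k\ell(a)|\le C\sum_l a_l\quad(0\le k\le J).\tag{1}$$

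The first condition removes the normalizing constant. The second holds whenever $\ell$ is Lipschitz in the energies. We call $\ell$ *convex* if it is a strictly convex function of $\log a$ along every line not parallel to $(1,\dots,1)$. The softmax loss $\log(\sum_k a_k/a_0)$ is an example.

**Fisher consistency.** For bounded $f$, define the excess risk

$$\Delta_p(f)=\mathbb E\big[\ell((pe^f)(\mathbf X))-\ell(p(\mathbf X))\big].$$

By (1), it is finite and has the first variation

$$B_p(f)=\frac{d}{d\theta}\Delta_p(\theta f)\Big|_{\theta=0}=\int p(x_0)\sum_k p(x_k)\,\partial_k\ell(p(\mathbf x))\,f(x_k)\,M(d\mathbf x).\tag{2}$$

The pair $(Q,\ell)$ is *Fisher-consistent at $p$* if $\Delta_p(f)>0$ for every bounded $f$ that is not almost everywhere constant. It is *unbiased at $p$* if $B_p\equiv0$. When $p$ is not mentioned, we mean at every $p\in\mathcal P$.

Consistency implies unbiasedness. If $B_p(f)\ne0$, the truth is not even a stationary point in the well-specified model $\{pe^{\theta f}\}$.

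**Symmetric kernels.** Following Anonymous (2027), $Q$ is *symmetric* if for each $j$ some permutation sending $0$ to $j$ preserves $M$.

## 3 General criterion for consistency in local NCE

### 3.1 Three components of the criterion

**Sub-pools.** For a tuple $I=(i_1,\dots,i_n)$ of distinct indices of negatives, let $M_I$ be the image of $M$ under $\mathbf x\mapsto(x_0,x_{i_1},\dots,x_{i_n})$. Let $V_n$ be the linear span of these finitely many measures. In particular, $V_0$ is spanned by Lebesgue measure. A permutation $\sigma$ of $\{0,\dots,n\}$ acts on measures by

$$\mu^\sigma(A_0\times\dots\times A_n)=\mu(A_{\sigma(0)}\times\dots\times A_{\sigma(n)}).$$

**Loss-weighted kernels.** For $a\in(0,\infty)^{n+1}$, let $a^I\in(0,\infty)^m$ have $a_0$ in position $0$, $a_k$ in position $i_k$, and $1$ elsewhere. Define

$$\Gamma_n(a)=\sum_{I=(i_1,\dots,i_n)}(\partial_{i_1}\cdots\partial_{i_n}\ell)(a^I)\,M_I\ \in V_n.\tag{3}$$

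This weights each sub-pool by how strongly the loss couples its members.

**Definition 1 (Exchangeability).** For a measure-valued function $\Lambda$, set $\Lambda^\sigma(a)=\Lambda(a_{\sigma(0)},\dots,a_{\sigma(n)})^\sigma$. We call $\Lambda$ *exchangeable* if $\Lambda^\sigma=\Lambda$ for every permutation $\sigma$, including those that move $0$. A single measure is treated as a constant function.

**Entropy terms.** These are built from the sub-pools that the sampler can reproduce with any member as the origin.

**Definition 2 (Re-rootable measure and entropy term).** The space of *re-rootable* measures is

$$W_n=\{\mu:\mu^\sigma\in V_n\text{ for all }\sigma\}.$$

For $0\le n\le J$, $\mu\in W_n$ and a smooth $H:(0,\infty)^{n+1}\to\mathbb R$, the associated *entropy term* is

$$(p,q)\longmapsto\int\sum_{k=0}^n p(x_k)\,\partial_kH(q(\mathbf x))\,\mu(d\mathbf x),\tag{4}$$

defined for integrable $p$ and bounded $\log q$. It is *homogeneous* if $H(ca)=cH(a)$ for $c>0$.

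### 3.2 The classification

**Theorem 3 (Classification of consistent pairs).** *For a kernel $Q$ and an energy-only loss $\ell$, the following are equivalent.*

- *(a) The pair $(Q,\ell)$ is unbiased at every $p\in\mathcal P$.*
- *(b) The densities at which it is unbiased are dense in some ball of $\mathcal P$.*
- *(c) The loss-weighted kernels $\Gamma_1,\dots,\Gamma_J$ are exchangeable.*
- *(d) The risk $R$ is a finite sum of homogeneous entropy terms.*

*If these conditions fail, Fisher consistency fails on an open dense subset of $\mathcal P$. If they hold, $\ell$ is convex and $Q$ is connected, then the pair is Fisher-consistent.*

The proof is given in Appendix A. Condition (c) tests a given method without reference to the data distribution. Condition (d) describes all the unbiased risks that a given sampler supports.

### 3.3 Losses that treat the negatives alike

Call $\ell$ *unordered* if it is symmetric in $a_1,\dots,a_J$. Its *interaction order* $r(\ell)$ is the largest $n$ with $\partial_1\cdots\partial_n\ell\not\equiv0$, and is $0$ for a constant loss. Let $\ell^{(k)}$ be $\ell$ with $a_0$ and $a_k$ exchanged.

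Let $\bar M_n$ be the average of the measures $M_I$ over tuples of length $n$. The *hiding order* $h(Q)$ is the largest $n$ for which $\bar M_n$ is exchangeable. Taking marginals shows that $\bar M_n$ is then exchangeable for every $n\le h(Q)$. A symmetric kernel has $h(Q)=J$, because $\bar M_J$ then equals the average of $M^\sigma$ over all permutations.

**Corollary 4 (Interaction requires hiding).** *An unordered loss is unbiased under $Q$ if and only if*

$$r(\ell)\le h(Q)\qquad\text{and}\qquad\sum_{k=0}^J a_k\nabla\ell^{(k)}(a)=0\ \text{ for all }a.\tag{5}$$

*The softmax loss is Fisher-consistent if and only if $h(Q)=J$ and $Q$ is connected. In that case the multiples of $p$ are the only minimizers of its risk among all positive measurable $q$.*

The identity in (5) is the first-order condition for a proper scoring rule on $m$ classes. Thus the kernel affects unbiasedness through a single integer.

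**Connection to contrastive divergence.** Let $X'$ be drawn from the pool with probabilities proportional to $p(X_k)$. For the softmax, (2) reads $B_p(f)=\mathbb Ef(X')-\mathbb Ef(X_0)$. Hence this transition preserves every $p$ exactly when $h(Q)=J$. This gives a converse to the contrastive divergence theorem of Anonymous (2027).

## 4 Resistance symmetry as a negative-sampling principle

### 4.1 From a generation graph to a metric

Let $G$ be a finite connected graph with candidate vertices $S=\{0,\dots,J\}$. Its other vertices are latent anchors. We allow edge weights $c_e>0$ and give each edge the factor $\exp(-c_e\|x-y\|^2/2t)$. Fixing $X_0$ and integrating out the anchors gives a local Gaussian kernel $Q_G$.

Let $\rho_{ij}$ be the effective resistance between $i$ and $j$. The standard formula for the inverse of a pinned Laplacian (Klein & Randić, 1993; Dörfler & Bullo, 2013) gives

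$$\operatorname{Cov}(Z_i,Z_j)=\tfrac t2(\rho_{0i}+\rho_{0j}-\rho_{ij})\,I_d.\tag{6}$$

**Definition 5 (Re-rootable set and resistance symmetry).** A set $A\subseteq S$ is *re-rootable* if, for each $k\in A$, some isometric embedding of $(A,\rho)$ into $(S,\rho)$ sends $k$ to $0$. The graph is *resistance-symmetric* if $S$ is re-rootable, that is, if the isometries of $(S,\rho)$ act transitively.

**Theorem 6 (Resistance symmetry is necessary and sufficient).** *For a weighted generation graph, $W_n$ is spanned by the measures $M_I$ for which $\{0,i_1,\dots,i_n\}$ is re-rootable. Moreover, for every $t>0$ and $d\ge1$, the following are equivalent.*

1. *The graph is resistance-symmetric.*
2. *The kernel $Q_G$ is symmetric.*
3. *The softmax is Fisher-consistent at every $p$.*
4. *The softmax is Fisher-consistent on a set that is dense in some ball of $\mathcal P$.*
5. *Some unbiased energy-only loss has a risk that cannot be written as a sum of risks of smooth losses, each using fewer than $J$ negatives.*

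The proof is given in Appendix B. By the last condition, changing the loss cannot make up for missing symmetry unless the risk splits into smaller problems.

### 4.2 Examples

**Graph symmetry.** Without anchors, $\rho$ determines the Laplacian, so isometries are automorphisms. The condition of Anonymous (2027) is then necessary. With anchors it is not. Replace one edge of a triangle by two parallel two-edge paths through anchors. The resistances between candidates are unchanged, but their degrees become $3,3,2$.

**Direct star.** Here $\rho_{0j}=1$ and $\rho_{ij}=2$ for distinct negatives. Any three candidates include two at distance $2$, whereas nothing is at distance $2$ from $0$. Hence $W_n=0$ for $n\ge2$. Every consistent energy-only loss therefore has the risk of a pairwise loss $\partial_0H(a_0,a_1)$, with $H$ symmetric and homogeneous. This is the functional form of $f$-conditional NCE (Ryu et al., 2025).

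**Two-sided path.** Label a path by $-n,\dots,n$, with the data at $0$. It is not resistance-symmetric, so the full softmax is inconsistent. However, $n+1$ consecutive vertices form a re-rootable set. Taking $H(a)=\sum_ka_k\log(\sum_la_l/a_k)$ in (4) gives the convex loss

$$\ell(a)=\sum_{k=0}^n\log\frac{a_{-k}+\dots+a_{n-k}}{a_0}.$$

By Theorem 3, this is a consistent multi-way energy-only estimator on an asymmetric graph.

The hiding order also takes every intermediate value.

**Proposition 7 (All hiding orders occur).** *Every generation graph has $h(Q_G)\ge1$. For each $r\ge1$, some weighted generation graph has $h(Q_G)=r<J$.*

## 5 The statistical price of hiding the origin

We now compare consistent methods in the model $\mathcal N(\theta,I_d)$, using a local kernel and one pool per observation. By translation, take the true parameter to be $0$, with density $\varphi$. The gradient of the loss in $\theta$ is

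$$\psi=\sum_{k=0}^Ja_k\partial_k\ell(a)\,X_k=\sum_{j=1}^Ja_j\partial_j\ell(a)\,Z_j,\qquad a=\varphi(\mathbf X),\tag{7}$$

where the second equality is Euler's identity. Assume $\mathbb E\|\psi\|^2<\infty$, and set

$$A=\mathbb E[\psi X_0^\top],\qquad V=\mathbb E[\psi\psi^\top],\qquad \mathrm{eff}(Q,\ell)=\tfrac1d\operatorname{tr}(A^\top V^{+}A).$$

The matrix $A^\top V^+A$ is the Godambe information. It is the inverse asymptotic covariance whenever the usual sandwich formula applies. The asymptotic mean squared error is then at least $1/\mathrm{eff}$ times that of maximum likelihood.

**Theorem 8 (Efficiency of local negative sampling).**

1. *Every local kernel and energy-only loss satisfy $\mathrm{eff}\le\min\{1,J/d\}$.*
2. *The direct star with $t=1/(d+4)$ and the averaged CNCE loss $J^{-1}\sum_{j\ge1}\log(1+a_j/a_0)$ satisfy*
$$\mathrm{eff}\ge\frac{J}{3J+6d+24}.$$
3. *Let $\ell$ be unordered and unbiased under a local kernel $Q$. If $Q$ is symmetric, or if $r(\ell)=J$, then*
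$$\mathrm{eff}\le\frac{2\log(J+1)}{d}.$$
4. *On the cycle graph, every unordered unbiased loss has $\mathrm{eff}\le C_0/d$, where the absolute constant $C_0$ does not depend on $J$ or $t$.*

The proof is given in Appendix C. For example, the star reaches efficiency $1/4$ with $6d+24$ negatives. Every method in part 3, including the softmax on any symmetric graph, needs at least $e^{d/8}-1$.

Part 4 covers GORI-CE, the cyclic method of Anonymous (2027). In sufficiently high dimension, it does not approach maximum-likelihood efficiency as $J\to\infty$, whatever the scale. Their experiments compare samplers on other targets at a common fixed scale, so they do not conflict with this result.

## 6 Related work

**NCE with local sampling.** Consistency is known for CNCE (Ceylan & Gutmann, 2018), its Bregman variants (Ryu et al., 2025), ranking NCE with independent noise (Ma & Collins, 2018), and symmetric generation graphs (Anonymous, 2027). These are sufficiency results for particular losses. Averaged CNCE is an existing estimator, and Ryu et al. (2025) showed that at small noise it needs many negatives to control its variance. Theorem 8 proves that it has optimal order for the Gaussian mean.

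**Proper scoring rules.** Proper scores are gradients of homogeneous entropies (McCarthy, 1956; Hendrickson & Buehler, 1971). Parry et al. (2012) characterize scores that use derivatives of a density on the line. The closest precursor of Theorem 3 is Dawid et al. (2012), who decompose local scores on a finite set over the cliques of a neighborhood graph. We borrow their use of Jacobian symmetry and inclusion–exclusion. Their scores may depend on the locations of the points, so only the neighborhoods matter, and these impose no restriction for a kernel of full support. An energy-only loss cannot see locations, which is why the law of the pool governs our classification.

**Multiproposal sampling.** Symmetric pools appear in Monte Carlo tests (Besag & Clifford, 1989) and in MCMC (Tjelmeland, 2004). Olmin et al. (2024) relate NCE to resampling kernels. The windows in our path example follow an idea of Neal (1994). Pozza & Zanella (2024) prove a polylogarithmic limit on the gain from multiple Gaussian proposals in MCMC. Part 3 of Theorem 8 is a related limit for estimation. Its proof combines Corollary 4 with a conditioning argument in the style of Godambe (1976) and an identity of Guo et al. (2005).

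## 7 Conclusion

We classified the unbiased pairs of a sampling kernel and a smooth energy-only loss, and thereby the Fisher-consistent pairs with a convex loss. For generation graphs, the softmax requires exactly resistance symmetry, while asymmetric graphs support losses built from their re-rootable subsets. Symmetry makes the full softmax valid, but it can be exponentially wasteful of negatives.

Some questions remain. For nonconvex losses, our criterion is necessary for consistency but guarantees only stationarity. Nonsmooth losses and losses that see the candidates' positions are not covered. The efficiency bounds concern the Gaussian mean, parts 3 and 4 require unordered losses, and our value of $C_0$ is large. The paper is theoretical and reports no experiments.

## References

Anonymous. Draw the graph, draw the negatives: A local sampling framework for contrastive estimation. Under review at ICLR, 2027.

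J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76, 1989.

C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.

A. P. Dawid, S. Lauritzen, and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40, 2012.

F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60, 2013.

V. P. Godambe. Conditional likelihood and unconditional optimum estimating equations. *Biometrika*, 63, 1976.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

M. Gutmann and A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *AISTATS*, 2010.

A. D. Hendrickson and R. J. Buehler. Proper scores for probability forecasters. *Annals of Mathematical Statistics*, 42, 1971.

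D. J. Klein and M. Randić. Resistance distance. *Journal of Mathematical Chemistry*, 12, 1993.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018.

J. McCarthy. Measures of the value of information. *PNAS*, 42, 1956.

R. M. Neal. An improved acceptance procedure for the hybrid Monte Carlo algorithm. *Journal of Computational Physics*, 111, 1994.

A. Olmin, J. Lindqvist, L. Svensson, and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024.

M. Parry, A. P. Dawid, and S. Lauritzen. Proper local scoring rules. *Annals of Statistics*, 40, 2012.

F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.

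J. J. Ryu, A. Shah, and G. W. Wornell. A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*, 2025.

T. Schröder, Z. Ou, J. Lim, Y. Li, S. Vollmer, and A. Duncan. Energy discrepancies: A score-independent loss for energy-based models. *NeurIPS*, 2023.

H. Tjelmeland. Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU, 2004.

## A Proof of the classification

### A.1 Unbiasedness and reversibility

Let $\mathcal D$ be the set of positive measurable $q$ with $\log q$ bounded. Let $\mathcal T$ be the set of bounded measurable functions with bounded support. For a smooth $V_n$-valued function $\Lambda(a)=\sum_i\lambda_i(a)\mu_i$, define the *term of order $n$*

$$[\Lambda](g,q)=\sum_i\int g(x_0)\,\lambda_i(q(\mathbf x))\,\mu_i(d\mathbf x),\qquad g\in\mathcal T,\ q\in\mathcal D.$$

Thus $R=[\ell M]$. Averaging $\Lambda^\sigma$ over the permutations that fix $0$ leaves $[\Lambda]$ unchanged. Identities between such terms extend to integrable $g$ by dominated convergence.

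For a finite sum $F$ of terms, write $F'(g,q;h)=\frac{d}{d\varepsilon}F(g,q+\varepsilon h)|_{\varepsilon=0}$. Call $F$ *reversible* if

$$F'(g,q;h)=F'(h,q;g)\qquad\text{for all }g,h\in\mathcal T,\ q\in\mathcal D.$$

We use two facts about entropy terms.

**(E1)** An entropy term is a term of order $n$: exchange $x_0$ and $x_k$ in the $k$th summand of (4) and use $\mu\in W_n$. It is reversible, since its derivative is $\int\sum_{k,l}g(x_k)h(x_l)\,\partial_k\partial_lH(q(\mathbf x))\,d\mu$.

**(E2)** Let $\Theta$ be smooth, exchangeable and $V_n$-valued. By Definition 1 it takes values in $W_n$, so $\Theta=\sum_iH_i\mu_i$ in a basis of $W_n$. By exchangeability, $\sum_i\int g(x_k)\partial_kH_i(q(\mathbf x))\,d\mu_i$ does not depend on $k$. Averaging over $k$ shows that $[\partial_0\Theta]$ is a sum of entropy terms. They are homogeneous if $\Theta$ is homogeneous of degree one.

**Lemma 9 (Unbiasedness is reversibility).** *The pair $(Q,\ell)$ is unbiased at every $p$ if and only if $R$ is reversible.*

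*Proof.* For $h\in\mathcal T$, the formula

$$R'(g,q;h)=\int g(x_0)\sum_k\partial_k\ell(q(\mathbf x))\,h(x_k)\,dM$$

makes sense for every bounded $g$, by the bound on the marginals of $M$. We first show that unbiasedness is equivalent to

$$R'(q,q;h)=0\qquad(q\in\mathcal D,\ h\in\mathcal T).\tag{8}$$

By (1), the integrand of (2) is bounded in absolute value by

$$C\sum_lp(x_l)\sum_k|f(x_k)|.\tag{9}$$

Since $B_{cp}=cB_p$, unbiasedness extends to all positive integrable $p$. Apply it to $p_N=q\min\{1,e^{N-\|x\|}\}$ and $f=h/q$. Dominated convergence gives (8).

Conversely, let $q_N$ be $p$ clipped to $[1/N,N]$, so that $q_N\le p+1$. Apply (8) to $q_N$ and $h=q_Nf$ with $f\in\mathcal T$. Dominated convergence gives $B_p(f)=0$. Truncating the support extends this to all bounded $f$.

Now differentiate (8) with respect to $q$ in a direction $g\in\mathcal T$:

$$R'(g,q;h)=-\int q(x_0)\sum_{k,l}\partial_k\partial_l\ell(q(\mathbf x))\,h(x_k)g(x_l)\,dM.$$

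The right side is symmetric in $g$ and $h$, so $R$ is reversible. If instead $R$ is assumed reversible, take $g=q\mathbf 1_{\|x\|\le N}$ and let $N\to\infty$. This gives $R'(q,q;h)=R'(h,q;q)$, which vanishes because $\sum_ka_k\partial_k\ell=0$. □

The next lemma isolates the term of highest order.

**Lemma 10 (The highest interaction is exchangeable).** *Let $n\ge1$, and let $F$ be $[\Lambda]$ plus terms of order less than $n$. Suppose that $\Lambda$ is $V_n$-valued and invariant under permutations fixing $0$. If $F$ is reversible, then $\Gamma=\partial_1\cdots\partial_n\Lambda$ is exchangeable.*

*Proof.* Take disjoint bounded Borel sets $A_0,\dots,A_n$, and put $\mathbf A=A_0\times\dots\times A_n$. Let $q_a$ equal $a_k$ on $A_k$ and $1$ elsewhere. Set $\Phi_j(a)=F(\mathbf 1_{A_j},q_a)$. Reversibility gives $\partial_1\Phi_0=\partial_0\Phi_1$.

Split each integral in $\Phi_0$ according to which of the sets, if any, contains each point. A piece that misses some $A_k$ with $k\ge1$ does not depend on $a_k$, so $\partial_1\cdots\partial_n$ annihilates it. This removes all terms of lower order. In $[\Lambda]$, it leaves the $n!$ pieces with exactly one point in each set, and each of these equals $\Lambda(a)(\mathbf A)$. Therefore

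$$\partial_1\cdots\partial_n\Phi_0(a)=n!\,\Gamma(a)(\mathbf A).\tag{10}$$

With $\tau=(0\,1)$, the same argument gives $\partial_0\partial_2\cdots\partial_n\Phi_1(a)=n!\,\Gamma^\tau(a)(\mathbf A)$. The two left sides are equal.

It follows that $\Gamma(a)$ and $\Gamma^\tau(a)$ agree as measures on every product of pairwise disjoint cubes. Countably many such products cover the tuples with distinct entries, and both measures are carried by these tuples. Thus $\Gamma=\Gamma^\tau$. Finally, $\Gamma$ is invariant under permutations fixing $0$, and these generate the full symmetric group together with $\tau$. □

### A.2 Proof of Theorem 3

**Part 1: (a) ⇔ (c).** Let $\Lambda_0(a_0)=\ell(a_0,1,\dots,1)\,dx_0$, and for $n\ge1$ let

$$\Lambda_n(a)=\frac1{n!}\int_1^{a_1}\!\cdots\int_1^{a_n}\Gamma_n(a_0,s_1,\dots,s_n)\,ds.$$

Applying the fundamental theorem of calculus to each of $a_1,\dots,a_J$ gives

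$$\ell(a)=\sum_{B\subseteq\{1,\dots,J\}}\int_{\mathbf 1}^{a_B}\partial_B\ell(a_0,s_B,\mathbf 1)\,ds_B,\tag{11}$$

where $\partial_B=\prod_{j\in B}\partial_j$. Hence $R=\sum_{n=0}^J[\Lambda_n]$. Each $\Lambda_n$ is invariant under permutations fixing $0$, and $[\Lambda_0]$ is reversible.

If $\Gamma_n$ is exchangeable, so is $\Theta_n(a)=\int_1^{a_0}\Lambda_n(s,a_1,\dots,a_n)\,ds$. Then $[\Lambda_n]=[\partial_0\Theta_n]$ is reversible by (E1) and (E2). With Lemma 9, this proves (c) ⇒ (a).

Suppose that (a) holds and (c) fails. Let $n$ be the largest index for which $\Gamma_n$ is not exchangeable. Subtracting the reversible terms of higher order shows that $\sum_{k\le n}[\Lambda_k]$ is reversible. Lemma 10 then makes $\Gamma_n$ exchangeable, a contradiction.

**Part 2: (a) ⇔ (d).** Fact (E1) and Lemma 9 give (d) ⇒ (a). For the converse, we prove the following by induction on $n$ and apply it to $\Lambda=\ell M$:

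> If $\Lambda$ is smooth, $V_n$-valued and homogeneous of degree zero, and $[\Lambda]$ is reversible, then $[\Lambda]$ is a finite sum of homogeneous entropy terms.

For $n=0$, $\Lambda$ is constant and we take $H$ proportional to $a_0$. Let $n\ge1$. After averaging, $\Lambda$ is invariant under permutations fixing $0$. The function $\Gamma=\partial_1\cdots\partial_n\Lambda$ is homogeneous of degree $-n$, and it is exchangeable by Lemma 10. Define

$$\Xi(a)=\sum_{k=0}^na_k\Lambda^{(0\,k)}(a),$$

where $(0\,0)$ is the identity. This function is exchangeable and homogeneous of degree one. Differentiating $\Lambda^{(0\,k)}$ in all variables except $a_k$ gives $\Gamma^{(0\,k)}=\Gamma$. By Euler's identity,

$$\partial_0\cdots\partial_n\Xi=\sum_k\partial_k(a_k\Gamma)=(n+1)\Gamma-n\Gamma=\Gamma.$$

The values of $\Xi$ lie in the finite-dimensional space $\sum_\sigma V_n^\sigma$, but perhaps not in $V_n$. Choose a projection $\Pi$ of this space onto $W_n$ that commutes with permutations. One is obtained by averaging the conjugates of any projection onto $W_n$.

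Then $\Theta=\Pi\Xi$ is exchangeable, $W_n$-valued and homogeneous of degree one. Since $\Gamma$ is $W_n$-valued, $\partial_0\cdots\partial_n\Theta=\Gamma$. By (E2), $[\partial_0\Theta]$ is a sum of homogeneous entropy terms.

The remainder $\tilde\Lambda=\Lambda-\partial_0\Theta$ is $V_n$-valued and homogeneous of degree zero. The term $[\tilde\Lambda]$ is reversible, and $\partial_1\cdots\partial_n\tilde\Lambda=0$. Integrate this last identity from $a_0$ to $a_k$ in each variable $k\ge1$. We obtain

$$\tilde\Lambda(a)=\sum_{\emptyset\ne B\subseteq\{1,\dots,n\}}(-1)^{|B|+1}\tilde\Lambda(a^{[B]}),$$

where $a^{[B]}$ has $a_0$ in place of $a_k$ for $k\in B$. Each summand is homogeneous of degree zero and omits some $a_k$ with $k\ge1$. Expand it in the measures $M_I$ and integrate out $x_k$. This writes $[\tilde\Lambda]$ as a term of order $n-1$ that is homogeneous of degree zero, and the induction hypothesis applies.

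**Part 3: (a) ⇔ (b).** Let $\mathcal U\subseteq\mathcal P$ be the set where the pair is unbiased. It is closed. Indeed, an $L^1$-convergent sequence has a subsequence that converges almost everywhere under an integrable envelope, and (9) then allows dominated convergence.

Under (b), $\mathcal U$ therefore contains a ball of some radius $\eta$ around some $\bar p$. We extend unbiasedness from this ball by rapid oscillation, a standard device in the calculus of variations.

Fix $p\in\mathcal P$, a bounded $f$, and $0<\varepsilon<\min\{1,\eta/6\}$. Partition $\mathbb R^d$ into cubes of side $\delta$ and select each independently with probability $\varepsilon$. Let $p_\delta$ equal $p$ on the selected cubes and $\bar p$ elsewhere.

The distance $\|p_\delta-\bar p\|_1$ has mean at most $2\varepsilon$. Its variance is at most $2\sup_{\text{cube}}\int_{\text{cube}}|p-\bar p|$, which tends to $0$ with $\delta$. With probability tending to one, the distance is at most $3\varepsilon$, and the normalization of $p_\delta$ is then within $6\varepsilon$ of $\bar p$. On that event $B_{p_\delta}(f)=0$. Since $p_\delta\le p+\bar p$, the quantity $B_{p_\delta}(f)$ is uniformly bounded by (9). Hence $\mathbb EB_{p_\delta}(f)\to0$.

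Distinct points lie in distinct cubes once $\delta$ is small, and are then selected independently. Fubini's theorem and dominated convergence give

$$0=\lim_{\delta\to0}\mathbb EB_{p_\delta}(f)=\sum_{A\subseteq\{0,\dots,J\}}\varepsilon^{|A|}(1-\varepsilon)^{m-|A|}\,b_A.$$

Here $b_A$ is the integral (2), with $p$ evaluated at the coordinates in $A$ and $\bar p$ at the others. This polynomial in $\varepsilon$ vanishes on an interval. It therefore vanishes at $\varepsilon=1$, where it equals $B_p(f)$. This proves (a), and (a) ⇒ (b) is immediate.

**Part 4: Consistency.** If the conditions fail, $\mathcal U$ is closed and nowhere dense, and consistency fails on its complement.

Suppose they hold and $\ell$ is convex. Then $\Delta_p(f)=\Delta_p(f)-B_p(f)$ is the expected gap between a convex function and its tangent plane. It is nonnegative, and it vanishes only if $f(X_0)=\dots=f(X_J)$ almost surely. Since $p>0$, connectedness then makes $f$ constant. □

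### A.3 Proof of Corollary 4

For an unordered loss, $\Gamma_n$ is a positive constant times $\gamma_n(a)\bar M_n$, where

$$\gamma_n(a_0,\dots,a_n)=\partial_1\cdots\partial_n\ell(a_0,\dots,a_n,1,\dots,1).$$

Let $r=r(\ell)$. If $r=0$ the loss is constant and the claim is trivial, so let $r\ge1$. We have $\gamma_n=0$ for $n>r$. Also $\gamma_r\not\equiv0$, because $\partial_1\cdots\partial_r\ell$ does not depend on $a_{r+1},\dots,a_J$.

Suppose $\Gamma_r$ is exchangeable, and let $\tau$ be a transposition. Evaluating at a point where $\gamma_r\ne0$ gives $\bar M_r^\tau=c\bar M_r$. Positivity gives $c>0$, and applying $\tau$ twice gives $c=1$. Thus unbiasedness requires $r\le h(Q)$.

When $r\le h(Q)$, condition (c) says exactly that every $\gamma_n$ is a symmetric function. We show that this is equivalent to the identity in (5).

If the $\gamma_n$ are symmetric, put

$$H(a)=\sum_{\emptyset\ne A\subseteq\{0,\dots,J\}}\int_{\mathbf 1}^{a_A}\gamma_{|A|-1}(s_A)\,ds_A.$$

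By (11), $\partial_kH=\ell^{(k)}$. Hence $\sum_ka_k\partial_j\ell^{(k)}=\sum_ka_k\partial_k\ell^{(j)}=0$.

Conversely, assume the identity, and take any kernel whose measure $M$ is exchangeable, such as the ED anchor. For that kernel, averaging (2) over the position of the origin gives

$$B_p(f)=\frac1m\int\sum_jf(x_j)p(x_j)\sum_kp(x_k)\,\partial_j\ell^{(k)}(p(\mathbf x))\,dM=0.$$

By Theorem 3, the $\gamma_n$ are symmetric. This proves the first assertion.

The softmax is convex and satisfies the identity in (5). Its interaction order is $J$, since $\partial_1\cdots\partial_J\ell$ is a nonzero multiple of $(\sum_ka_k)^{-J}$. Connectedness is necessary because $\Delta_p(f)=0$ whenever $f$ is constant on the pool. This gives the stated equivalence.

For arbitrary positive $q$, we use the argument of Anonymous (2027). When $h(Q)=J$, the posterior of the origin in a uniformly shuffled pool is proportional to $p$. So $R(p,p)\le\log m$, and $R(p,q)-R(p,p)$ is the expected Kullback–Leibler divergence between the posteriors under $p$ and $q$. It vanishes only if $q/p$ is almost surely constant on the pool. Apply connectedness to $\arctan(q/p)$. □

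## B Proofs for generation graphs

### B.1 Proof of Theorem 6

The *pattern* of a tuple $I$ is the matrix $T=(\rho_{i_ki_l})_{k,l=0}^n$, with $i_0=0$. By (6), $M_I$ depends only on $T$, so we denote it by $M_T$.

Under $M_T$, the first point has Lebesgue measure. The differences are centered Gaussian, independent of that point, with $\operatorname{Cov}(x_k-x_l)=tT_{kl}I_d$. Since Lebesgue measure is translation invariant, the same description holds with any point taken first. Hence permuting the points simply relabels the pattern.

Distinct patterns give linearly independent measures. Indeed, their densities have the form $c_Te^{-\omega_T(\mathbf x)}$ for distinct quadratic forms $\omega_T$. Given finitely many patterns, choose $\mathbf x$ where these forms take distinct values. The functions $s\mapsto e^{-s^2\omega_T(\mathbf x)}$ are then linearly independent.

Consequently, $\sum_T\lambda_TM_T$ lies in $W_n$ exactly when, for each $T$ with $\lambda_T\neq0$, every relabeling of $T$ is the pattern of some tuple. This is the definition of a re-rootable set, and it proves the first assertion. In particular, $W_J\ne0$ if and only if condition 1 holds.

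Isometries preserve $M$, so 1 implies 2. Corollary 4 gives 2 ⇒ 3, and 3 ⇒ 4 is immediate. Under 4, Theorem 3 and Corollary 4 give $h(Q_G)=J$. Then $0\ne\bar M_J\in W_J$, which gives 1.

If 1 fails, then $W_J=0$. By Theorem 3(d) and (E1), every unbiased risk is a sum of terms of order less than $J$, so 5 fails. If 1 holds, the softmax is unbiased and $\Gamma_J\ne0$. The mixed derivative (10), with $n=J$, is then nonzero for some choice of sets. It vanishes for every sum of terms of lower order, so 5 holds. □

### B.2 Proof of Proposition 7

A pattern on two points is unchanged by relabeling, so $h(Q_G)\ge1$. The star with $J\ge2$ has hiding order $1$.

For $r\ge2$, let $F$ be the disjoint union of cycles of lengths $r+1$ and $r+2$, with vertex $0$ on the shorter cycle. Here $m=2r+3$. For $i\ne j$, set

$$\rho_{ij}=2/m-\varepsilon\,\mathbf 1\{ij\text{ is an edge of }F\}.$$

A Laplacian and its resistances are related by $L^+=-\frac12P\rho P$, where $P=I-\mathbf 1\mathbf 1^\top/m$. At $\varepsilon=0$ this gives the complete graph. For small $\varepsilon>0$, the resulting $L$ still has zero row sums and negative off-diagonal entries. So $\rho$ is the resistance metric of a weighted graph.

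Patterns now correspond to labeled graphs $T$ on $\{0,\dots,n\}$. By linear independence, $\bar M_n$ is exchangeable exactly when the number of tuples with pattern $T$ is unchanged by relabeling, for every $T$. By inclusion–exclusion over edge sets (see Lovász, 2012), we may instead use the number $N(T)$ of injective homomorphisms $T\to F$ that send $0$ to $0$.

Let $T$ have $r+1$ vertices. If it contains a cycle, then either $T$ is the cycle of length $r+1$ and $N(T)=2$, or $N(T)=0$. Neither value depends on the labeling.

Suppose $T$ is a forest. Its injective homomorphisms are counted by inclusion–exclusion from the homomorphisms of its quotients. No quotient has a cycle longer than $r$. A homomorphism from a connected such graph into a cycle longer than $r$ lifts to the integer line, uniquely once one vertex has been lifted. The number of homomorphisms with a prescribed image of $0$ therefore does not depend on that image. Hence $N(T)$ is $1/m$ times the total number of injective homomorphisms, which does not depend on the labeling. Thus $h\ge r$.

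Finally, let $T$ be the cycle of length $r+1$ together with an isolated vertex. Then $N(T)>0$ if the label $0$ is on the cycle, and $N(T)=0$ otherwise. Thus $h=r$. □

## C Proof of the efficiency bounds

Let $\zeta=A^\top V^+\psi$, the linear least-squares prediction of $X_0$ from $\psi$. Then

$$d\cdot\mathrm{eff}=\mathbb E\|\zeta\|^2=\mathbb E\langle X_0,\zeta\rangle\le d.\tag{12}$$

**Part 1: General kernels.** By (7), $\zeta$ lies in the span of the vectors $A^\top V^+Z_j$. The orthogonal projection $P$ onto this span has rank at most $J$ and is independent of $X_0$. Hence

$$\mathbb E\|\zeta\|^2=\mathbb E\langle PX_0,\zeta\rangle\le\sqrt{J\,\mathbb E\|\zeta\|^2},$$

which proves the bound.

**Part 2: Direct star.** Here $\psi=J^{-1}\sum_jw_jZ_j$, with $w_j=(1+e^{y_j})^{-1}$ and $y_j=\langle X_0,Z_j\rangle+\|Z_j\|^2/2$. Drop the index $j$. By rotation invariance, $\mathbb E[w(1-w)ZZ^\top]=\alpha I_d$ for some $\alpha>0$.

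Gaussian integration by parts in $X_0$ gives $A=-\alpha I_d$. Averaging over the two orientations of the pair gives

$$\mathbb E[w^2ZZ^\top]=\mathbb E\big[\{(1-w)w^2+w(1-w)^2\}ZZ^\top\big]=\alpha I_d.$$

Integration by parts in $Z$ gives

$$\mathbb E[wZ\mid X_0]=-t\,\mathbb E[w(1-w)(X_0+Z)\mid X_0].$$

The second-moment matrix of this vector is $\beta I_d$, with $\beta\le t^2(1+t)/16$. Since the negatives are independent given $X_0$, we obtain $V\preceq(\alpha/J+\beta)I_d$.

Now use $w(1-w)\ge\frac14(1-y^2/4)$ and $\mathbb E[y^2\mid Z]=\|Z\|^2+\|Z\|^4/4$. For $t=1/(d+4)$,

$$\alpha\ge\frac t4\Big(1-\frac{t(d+2)}4-\frac{t^2(d+2)(d+4)}{16}\Big)\ge\frac t6.$$

Therefore

$$\frac1{\mathrm{eff}}\le\frac1{J\alpha}+\frac\beta{\alpha^2}\le\frac{6(d+4)}J+3.$$

**Part 3: Hidden origin.** Either hypothesis gives $h(Q)=J$, by Corollary 4 in the second case. Let $\mathbf Y$ be the uniformly shuffled pool, and let $K$ be the position of $X_0$ in it. With $b=\varphi(\mathbf Y)$,

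$$\Pr(K=k\mid\mathbf Y)=\frac{b_k}{\sum_lb_l},\qquad\psi=\sum_jb_j\,\partial_j\ell^{(K)}(b)\,Y_j.$$

The identity in (5) gives $\mathbb E[\psi\mid\mathbf Y]=0$. By (12) and Cauchy–Schwarz, every square-integrable estimator $\hat X(\mathbf Y)$ satisfies

$$d\cdot\mathrm{eff}\le\mathbb E\|X_0-\hat X(\mathbf Y)\|^2.\tag{13}$$

We use the following result of Guo et al. (2005). Let $\xi$ be a square-integrable random vector and $N$ an independent standard Gaussian vector. Let $\mathrm{mmse}(s)$ be the minimum mean squared error for $\xi$ given $\sqrt s\,\xi+N$. Then $\mathrm{mmse}$ is nonincreasing, and the mutual information satisfies

$$I(\xi;\xi+N)=\frac12\int_0^1\mathrm{mmse}(s)\,ds.$$

In particular, $\mathrm{mmse}(1)\le2\log m$ if $\xi$ takes at most $m$ values.

Let $c$ be the centroid of $\mathbf Y$, and put $D_k=Y_k-c$. The pair $(\mathbf D,K)$ depends only on the displacements and the shuffle, so it is independent of $X_0$. Moreover $c=-D_K+X_0$. Apply the result conditionally on $\mathbf D$, with $\xi=-D_K$ and $N=X_0$. Since $X_0=c+D_K$, the posterior mean of $X_0$ has mean squared error at most $2\log m$. Now (13) proves the claim.

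**Part 4: Cycle.** For $d\le2$, use (12). Let $d\ge3$. The measure $M$ is invariant under rotations of the indices. So (13) also holds for $Y_k=X_{k-K}$, with $K$ uniform modulo $m$.

Put $L=\min\{m,\lceil1/(td)\rceil\}$. Let $\hat X$ be the point of smallest norm among $Y_0,Y_L,Y_{2L},\dots$, with indices less than $m$.

Set $Z_0=0$. Each coordinate of $Z_j$ has variance $\sigma_j^2=tj(m-j)/m$. Let $j_*$ be the index of an inspected candidate closest to $0$ on the cycle. Its cyclic distance is at most $L-1$, so $\mathbb E\|Z_{j_*}\|^2\le1$. If $L=m$, this is the only inspected candidate and we are done. Otherwise, each candidate is inspected with probability at most $2/L\le2td$, independently of $(X_0,\mathbf Z)$.

Condition on $\mathbf Z$ and $K$. An inspected candidate with $\|Z_j\|>2\|Z_{j_*}\|$ can be selected only if

$$\langle X_0,Z_{j_*}-Z_j\rangle\ge\tfrac12\big(\|Z_j\|^2-\|Z_{j_*}\|^2\big).$$

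This requires a standard Gaussian to exceed $(\|Z_j\|-\|Z_{j_*}\|)/2\ge\|Z_j\|/4$, which has probability at most $\frac12e^{-\|Z_j\|^2/32}$. Using $ue^{-u/32}\le24e^{-u/64}$, we get

$$\mathbb E\|X_0-\hat X\|^2\le4+24\,td\sum_{j=1}^J\Big(1+\frac{\sigma_j^2}{32}\Big)^{-d/2}.$$

Since $\sigma_j^2\ge\frac t2\min\{j,m-j\}$, the sum is at most

$$2\int_0^\infty\Big(1+\frac{ts}{64}\Big)^{-d/2}ds=\frac{256}{t(d-2)}.$$

The error is therefore at most $4+6144\,d/(d-2)$, uniformly in $J$ and $t$. Together with (13), this completes the proof of Theorem 8. □
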